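\documentclass[11pt,reqno]{amsart}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sign}{sign}
\newcommand{\K}{\mathsf{K}}
\newcommand{\PR}{\mathsf{P}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\Q}{\mathsf{Q}}
\newcommand{\D}{\mathsf{D}}
\newcommand{\Ep}{\mathrm{E}}
\renewcommand{\Pr}{\mathrm{P}}
\newcommand{\df}{\mathrm{df}}
\newcommand{\lava}{\mathrm{lava}}
\newcommand{\trim}{\mathrm{trim}}
\newcommand{\ad}{\mathrm{ad}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\RR}{\mathbb{R}}
\numberwithin{equation}{section}

\begin{document}

\title{Trimmed lava and the minimax prediction of sparse plus dense signals}
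\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The lava estimator of Chernozhukov, Hansen and Liao is designed for regressions whose coefficient vector is the sum of a sparse part and a dense part. We improve their deviation bound for the prediction error to a minimax optimal one. This requires a change of estimator: on some well-conditioned designs the minimax risk has order $n^{-a}$, while lava has error at least of order $n^{-2a/3}$ at all penalty levels. We introduce trimmed lava, which is as easy to compute as lava. Suitably tuned, it obeys the bound known for lava on every design, and it satisfies an oracle inequality with leading constant one. With data-driven penalty levels, it attains the minimax rate over sums of an $s$-sparse vector and a vector of norm at most $R$, for all $R$, under a single restricted eigenvalue condition. For orthogonal, Gaussian and Gaussian factor designs we find the exact asymptotic minimax risk, which is Pinsker's risk plus $2\sigma_u^2s\log(p/s)/n$. Trimmed lava attains it in polynomial time without knowing $s$ or $R$. As $s/p\to0$, the same expression bounds the minimax risk of every design.
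\end{abstract}

\maketitle

\section{Introduction}

Methods for high-dimensional prediction are usually built for one of two kinds of coefficient vector. The lasso and its relatives are built for sparse vectors; see \citet{BRT}, \citet{SC} and \citet{BLT}. Ridge regression and other linear shrinkage rules are built for dense vectors of moderate Euclidean norm; see \citet{Pinsker} and \citet{Dicker}. \citet{CHL}, henceforth CHL, proposed to allow for both at once. For a fixed $n\times p$ design $X$, their model is
\begin{equation}\label{model}
Y=X\theta_0+U,\qquad U\sim N(0,\sigma_u^2I_n),\qquad
\theta_0=\underbrace{\beta_0}_{\text{dense}}+\underbrace{\delta_0}_{\text{sparse}}.
\end{equation}
Their lava estimator is $\widehat\theta_{\lava}=\widehat\beta+\widehat\delta$, where $(\widehat\beta,\widehat\delta)$ minimizes $n^{-1}\|Y-X(\beta+\delta)\|^2+\lambda_2\|\beta\|^2+\lambda_1\|\delta\|_1$.

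Let $\PR=X(X'X+n\lambda_2I)^{-1}X'$ and $\K=I-\PR$. Let $\Lambda_{1-\alpha}$ be the $(1-\alpha)$-quantile of $\|2X'\K U/n\|_\infty$, and take $\lambda_1=c\Lambda_{1-\alpha}$ with $c>1$. The main theorem of CHL (Theorem 3.3) states that, with probability at least $1-\alpha-\epsilon$,
\begin{equation}\label{chl}
\frac1n\|X\widehat\theta_{\lava}-X\theta_0\|^2\le\inf_{\beta_0+\delta_0=\theta_0}\Big\{(B_1\vee B_2)\|\K\|+B_3+B_4\Big\},
\end{equation}
where
\begin{align*}
B_1&=8\lambda_1^2/\iota^2(\delta_0), & B_2&=\frac{32}{n}\|\K^{1/2}X\beta_0\|^2,\\
B_3&=\frac{4\sigma_u^2}{n}\Big[\sqrt{\tr(\PR^2)}+\|\PR\|\sqrt{2\log(1/\epsilon)}\Big]^2, & B_4&=\frac4n\|\K X\beta_0\|^2,
\end{align*}
and $\iota(\delta_0)$ is a design impact factor, recalled in Section \ref{s:dev}.

The bound \eqref{chl} leaves open how well one can predict in model \eqref{model}, and whether lava does so. We answer both questions with the help of a modified estimator, ``trimmed lava''. Let $\T_{\lambda}$ be the matrix that lowers to $\sqrt\lambda$ all singular values of $X/\sqrt n$ that exceed $\sqrt\lambda$. We compute
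\begin{equation}\label{def1}
\widehat\delta\in\arg\min_{\delta\in\RR^p}\Big\{\frac1n\|\T_{\lambda_2}(Y-X\delta)\|^2+\lambda_1\|\delta\|_1\Big\}
\end{equation}
and predict by
\begin{equation}\label{def2}
X\widehat\theta_{\trim}=Y-\T_{\lambda_2}(Y-X\widehat\delta).
\end{equation}
By Theorem 3.1 of CHL, lava has the same form, with $\K^{1/2}$ in \eqref{def1} and $\K$ in \eqref{def2}. So there are two changes. The same matrix now appears in both steps, which leads to an oracle inequality with constant one. In addition, $I-\T_\lambda$ is Pinsker's filter, the minimax linear rule for the dense part.

The paper has four results. First, we prove deviation bounds for trimmed lava (Theorems \ref{t:dev} and \ref{t:comp}). One has constant one on the bias and the variance of the dense part and the optimal factor $\log(ep/s)$ on the sparse part. The other shows that nothing is lost relative to \eqref{chl} on any design. Second, we show that a data-driven version attains the minimax rate over
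\[
\Theta(s,R)=\{\beta+\delta:\ \|\beta\|\le R,\ \|\delta\|_0\le s\}
\]
for all $R$, under one restricted eigenvalue condition (Theorem \ref{t:rate}). Third, we find the exact constant. For a class of designs that includes Gaussian factor designs, the minimax risk and the maximal risk of our estimator are both asymptotic to
\begin{equation}\label{sum}
\cL(R)+\frac{2\sigma_u^2\,s\log(ep/s)}{n},
\end{equation}
where $\cL(R)$ is Pinsker's risk (Theorem \ref{t:exact}). No design has an asymptotically larger minimax risk than \eqref{sum} (Theorem \ref{t:all}). Fourth, we show that no analysis of lava itself can give these conclusions. On an equicorrelated design it misses the minimax rate by a power of $n$, even if its penalty levels are chosen with knowledge of $\theta_0$ (Theorem \ref{t:lava}).

Several lines of work are related to ours. The matrix $\T_\lambda$ is the trim transform of \citet{CBM}, and the program \eqref{def1} is theirs. They bound the $\ell_1$ error in estimating $\delta_0$ when $\beta_0$ is a small perturbation caused by confounding. We add the step \eqref{def2} and predict the whole signal, with a dense part of any size. \citet{BNX} extend the analysis of lava to multivariate responses and show that, for orthonormal designs, the optimal rates of the purely sparse and purely dense cases are recovered. Each term of \eqref{sum} is classical on its own. The first is due to \citet{Pinsker}. The second is due to \citet{DJHS} for orthogonal designs; see \citet{SC} and \citet{GGWM} for Gaussian designs. The order of the upper bound \eqref{sum} can also be obtained by aggregating exponentially many affine estimators \citep{Bel-agg}. We know of no earlier determination of the minimax risk over $\Theta(s,R)$ for correlated designs, and of no earlier efficient estimator that attains it.

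Our treatment of the lasso step uses the subgradient argument of \citet{KLT}, the penalty level of \citet{SZ}, and the concentration arguments of \citet{BT}, \citet{BLT} and \citet{Bel-nb}. It is known that ridge can be much worse than principal component regression \citep{DFKU,Kim}. Theorem \ref{t:lava} shows that adding a lasso component does not repair this. It differs from the lower bound of \citet{ZWJ} for separable penalties, which concerns sparse signals and ill-conditioned designs.

Section 2 sets up the minimax problem in a canonical model. Section 3 analyzes trimmed lava. Section 4 gives examples and the comparison with lava, and Section 5 is a discussion. The proofs are in the appendices.

\textbf{Notation.} We write $\|\cdot\|$ for the Euclidean norm and the operator norm, and $\|\delta\|_0$ for the number of non-zero entries of $\delta$. The $j$th column of a matrix $A$ is $A_j$, its transpose is $A'$, its pseudo-inverse is $A^-$, and its $i$th largest singular value is $\varsigma_i(A)$. The letter $C$ denotes absolute constants, and $a\lesssim b$ means that $a/b$ is bounded. For an integer $1\le s\le p$ we put $m_s=s\log(ep/s)$. Note that $m_s\ge\log(ep)$.

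\section{The minimax problem in a canonical model}

\subsection{The canonical form and the dense case}
Put $A=X/\sqrt n$, $y=Y/\sqrt n$, $u=U/\sqrt n$ and $\sigma^2=\sigma_u^2/n$. Then
\[
y=A\theta_0+u,\qquad u\sim N(0,\sigma^2I_n),
\]
and the prediction error is $\|A(\widehat\theta-\theta_0)\|^2$. Throughout, $\sigma$ is known, $A\ne0$ and $\max_j\|A_j\|\le1$. The minimax risk is
\[
\cM(s,R)=\inf_{\widehat\theta}\sup_{\theta_0\in\Theta(s,R)}\Ep\|A(\widehat\theta-\theta_0)\|^2 .
\]
It does not change if we allow estimators of $A\theta_0$ that leave the range of $A$.

Let $q$ be the rank of $A$, and write $AA'=\sum_{i\le q}\mu_iv_iv_i'$ with $\mu_1\ge\dots\ge\mu_q>0$ and orthonormal $v_i$. For $\lambda\ge0$ and $0\le r\le q$, define
\[
\T_\lambda=I-\sum_{i\le q}\big(1-\sqrt{\lambda/\mu_i}\big)_+v_iv_i',\qquad \df(\lambda)=\tr(I-\T_\lambda),\qquad \Pi_r=\sum_{i\le r}v_iv_i'.
\]
Then $\|\T_\lambda A\|^2\le\lambda$, and $\df$ decreases continuously and strictly from $q$ to $0$ on $[0,\mu_1]$. Pinsker's risk is
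\[
\cL(R)=\min_{0\le\lambda\le\mu_1}\big\{\lambda R^2+\sigma^2\tr[(I-\T_\lambda)^2]\big\}.
\]
It is the minimax risk of linear estimators over $\Theta(0,R)$ \citep{Pinsker}. The objective is convex and differentiable in $\sqrt\lambda$. Its minimizer $\lambda_R$ is positive, and the first-order condition gives
\begin{equation}\label{foc}
\lambda_RR^2=\sigma^2\sum_{i\le q}t_i(1-t_i),\qquad \cL(R)=\sigma^2\df(\lambda_R),\qquad\text{where } t_i=1\wedge\sqrt{\lambda_R/\mu_i}.
\end{equation}
We denote the benchmark \eqref{sum} by $\psi(s,R)=\cL(R)+2\sigma^2m_s$.

\subsection{An upper bound for every design}
If $\delta_0$ were known, we would shrink $y$ towards $A\delta_0$. The next lemma shows that ignorance of the shrinkage target costs at most $2\sigma^2$ times its Shannon entropy $H$.

\begin{lemma}[Shrinkage Towards an Unknown Target]\label{l:ent}
Let $(f,g)$ be a pair of random vectors in $\RR^n$ with finitely many values, independent of $u\sim N(0,\sigma^2I)$, and let $y=f+u$. For every non-random symmetric matrix $\T$ with $0\preceq\T\preceq I$,
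\[
\Ep\|f-\Ep[f\mid y]\|^2\le\Ep\|\T(f-g)\|^2+\sigma^2\tr[(I-\T)^2]+2\sigma^2H(g).
\]
\end{lemma}

The target $A\delta_0$ ranges over an unbounded set, so it must be localized before the lemma is used. We split the observation as in \citet{Nem}. For $\eta\in(0,1)$ and an independent $z\sim N(0,I_n)$, let
\begin{equation}\label{split}
y^{(1)}=y+\sigma\sqrt{(1-\eta)/\eta}\;z,\qquad y^{(2)}=y-\sigma\sqrt{\eta/(1-\eta)}\;z.
\end{equation}
These are independent Gaussian observations of $A\theta_0$, with noise variances $\sigma^2/\eta$ and $\sigma^2/(1-\eta)$.

\begin{theorem}[Minimax Upper Bound without Design Conditions]\label{t:all}
For every design, every $1\le s\le p$, every $R\ge0$ and every $\eta\in(0,1)$,
\[
\cM(s,R)\le(1-\eta)^{-2}\big\{\psi(s,R)+2\sigma^2s\log(6/\eta)\big\}.
\]
In particular, $\cM(s,R)\le(1+o(1))\psi(s,R)$ as $s/p\to0$, uniformly in the design and in $R$.
\end{theorem}

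The proof does not produce a computable estimator. That is the task of the next section.

\section{Trimmed Lava in the Regression Model}

\subsection{Definition of Trimmed Lava}
Fix $\lambda_1>0$ and $\lambda_2\ge0$, and write $\T=\T_{\lambda_2}$ and $W=\T A$. Let $\widehat\beta(\delta)=A^-(I-\T)(y-A\delta)$ be Pinsker's estimator applied to $y-A\delta$. Trimmed lava is
\[
\widehat\theta_{\trim}=\widehat\beta(\widehat\delta)+\widehat\delta,\qquad
\widehat\delta\in\arg\min_{\delta}\big\{\|\T y-W\delta\|^2+\lambda_1\|\delta\|_1\big\}.
\]
The range of $I-\T$ lies in that of $A$, so this agrees with \eqref{def2}. The estimator is the lasso when $\lambda_2\ge\mu_1$, and least squares when $\lambda_2=0$. Like lava, it takes one singular value decomposition and one lasso program.

\subsection{A Key Inequality}
An oracle that declares $\delta$ to be the sparse part makes the error
\begin{equation}\label{oracle}
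\D(\delta):=A(\widehat\beta(\delta)+\delta-\theta_0)=u-\T(y-A\delta)=(I-\T)u-W(\theta_0-\delta).
\end{equation}
For $\delta$ with support $J$ and for $x\in\RR^n$, define
\[
\ell_\delta(\Delta)=\sum_{j\in J}\sign(\delta_j)\Delta_j+\|\Delta_{J^c}\|_1,\qquad
\rho_\delta(x)=\sup_{\|W\Delta\|\le1}\Big\{x'W\Delta-\frac{\lambda_1}2\ell_\delta(\Delta)\Big\}.
\]
The function $\rho_\delta$ is non-negative. It is either identically infinite or $1$-Lipschitz.

\begin{lemma}[Comparison with the Oracle]\label{l:key}
For every realization of $u$ and every $\delta\in\RR^p$,
\[
\|A(\widehat\theta_{\trim}-\theta_0)\|^2\le\|\D(\delta)\|^2+\rho_\delta^2(u).
\]
\end{lemma}

The remainder does not involve the dense part $\theta_0-\delta$, and there is no cross term. This is why the two terms of \eqref{sum} add.

\subsection{Deviation Bounds for Prediction Errors}\label{s:dev}
For $c>1$, define the restricted eigenvalue of the trimmed design, in the form used by \citet{BLT}:
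\[
\kappa(s,c,\lambda)=\min\Big\{\|\T_\lambda A\Delta\|:\ \|\Delta\|=1,\ \|\Delta\|_1\le\frac{4c}{c-1}\sqrt s\Big\}.
\]

\begin{theorem}[Deviation Bounds for Trimmed Lava]\label{t:dev}
Let $1\le s\le p$, $c>1$ and $0\le r\le q$. Let $w>0$ satisfy $w\ge\max_j\|(I-\Pi_r)W_j\|$. Suppose that $\kappa(s,c,\lambda_2)>0$ and $\lambda_1\ge2cw\sigma\sqrt{2\log(ep/s)}$. Put
\[
B=\min_{\substack{\beta_0+\delta_0=\theta_0\\ \|\delta_0\|_0\le s}}\|\T A\beta_0\|^2+\sigma^2\tr[(I-\T)^2]+\left[\frac{(\lambda_1/2+2w\sigma)\sqrt s}{\kappa(s,c,\lambda_2)}+\sigma(1+\sqrt r)\right]^2 .
\]
Then $\Ep\|A(\widehat\theta_{\trim}-\theta_0)\|^2\le B$. Moreover, for every $\epsilon\in(0,1)$, with probability at least $1-\epsilon$,
\[
\frac1n\|X\widehat\theta_{\trim}-X\theta_0\|^2\le\Big(\sqrt B+2\sigma\sqrt{\log(1/\epsilon)}\Big)^2 .
\]
\end{theorem}

The choice $r=0$, $w=1$ is always allowed. A positive $r$ permits a smaller penalty when the regressors share a few factors. The first two terms of $B$ are the exact risk of the oracle, and $\lambda_1$ does not depend on the confidence level.

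We next compare directly with \eqref{chl}, using the penalty levels and the design condition of CHL. Let $g(\Delta)=\|\delta_0\|_1-\|\delta_0+\Delta\|_1+c^{-1}\|\Delta\|_1$. Their design impact factor $\iota(\delta_0)$ is the infimum of $\|\K^{1/2}A\Delta\|/g(\Delta)$ over all $\Delta$ with $g(\Delta)>0$ and $\|\K^{1/2}A\Delta\|^2\le2\lambda_1g(\Delta)$. It is infinite when $\delta_0=0$.

\begin{theorem}[Comparison with the Bound for Lava]\label{t:comp}
Let $\lambda_2>0$ and $\lambda_1=c\Lambda_{1-\alpha}$. For every design, with probability at least $1-\alpha-\epsilon$,
\[
\frac1n\|X\widehat\theta_{\trim}-X\theta_0\|^2\le\inf_{\beta_0+\delta_0=\theta_0}\Big\{\frac{B_1}{16}+\frac{B_2}8+B_3\Big\}.
\]
\end{theorem}

\begin{remark}
If $\|\K\|\ge1/2$, then $B_1/16+B_2/8\le\frac38(B_1\vee B_2)\|\K\|$, so this bound is at most \eqref{chl}. If $\|\K\|<1/2$, then $\PR\succeq I/2$ and $B_3\ge\sigma^2(\sqrt n+\sqrt{2\log(1/\epsilon)})^2$. This exceeds $\|u\|^2$ with probability at least $1-\epsilon$, so \eqref{chl} is then met by trimmed lava with $\lambda_2=0$. In either case trimmed lava matches the guarantee \eqref{chl}. Section \ref{s:lava} shows that Theorem \ref{t:dev} can be better by a power of $n$.
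\end{remark}

\subsection{Data-Driven Penalty Levels and Minimax Optimality}
We tune by exponential weighting, a standard device \citep{DT}. Form the split \eqref{split} with $\eta=\frac12(\log(ep))^{-1/2}$. For $d=0,\dots,q$, let $\lambda^{(d)}\in[0,\mu_1]$ solve $\df(\lambda^{(d)})=d$. Put $k_*=\lceil6\sqrt{\log(ep)}\rceil$. For $k=1,\dots,k_*$, let $\widehat\theta_{k,d}$ be trimmed lava computed from $y^{(2)}$ with
\[
\lambda_1=k\sigma/\sqrt{1-\eta},\qquad\lambda_2=\lambda^{(d)}.
\]
Let $\widehat\theta_{\ad}$ be the average of the $\widehat\theta_{k,d}$ with weights proportional to
\[
\frac1{(d+1)(d+2)}\exp\Big\{-\frac{\eta}{4\sigma^2}\|y^{(1)}-A\widehat\theta_{k,d}\|^2\Big\}.
\]
This estimator uses neither $s$ nor $R$, and it requires $k_*(q+1)$ lasso programs. Write
\[
\cR(s,R)=\sup_{\theta_0\in\Theta(s,R)}\Ep\|A(\widehat\theta_{\ad}-\theta_0)\|^2,\qquad
\bar\kappa_s=\kappa\big(s,2,\mu_{\lceil q/4\rceil}\big).
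\]
Thus $\bar\kappa_s\le1$ is the restricted eigenvalue of the design trimmed at its upper quartile. It does not depend on $R$. A lower bound on it is the analogue of assumption (A3) of \citet{CBM}.

\begin{theorem}[Adaptive Minimax Rate]\label{t:rate}
There is an absolute constant $C$ such that, for every design, every $1\le s\le p/2$ with $\bar\kappa_s>0$, and every $R\ge0$,
\[
C^{-1}\bar\kappa_s^{2}\,\psi(s,R)\le\cM(s,R)\le\cR(s,R)\le C\bar\kappa_s^{-2}\,\psi(s,R).
\]
\end{theorem}

For the exact constant we consider a sequence of designs and sparsity indices $s\ge1$. We ask that the design be nearly isotropic once finitely many principal components are removed.

\medskip
\noindent\textbf{Condition F.} There are a fixed integer $r\ge0$, a constant $\tau\in(0,1]$ and a function $\phi:(0,1)\to(0,1]$ with $\phi(0+)=1$ such that, for $Z=(I-\Pi_r)A$:
\begin{itemize}
\item[(i)] $m_s=o(q)$;
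\item[(ii)] $\omega:=\sup\{|\|Zv\|^2-\tau^2|:\ \|v\|=1,\ \|v\|_0\le2s\}\to0$;
\item[(iii)] $\liminf\mu_{\lceil\gamma q\rceil}/\mu_{r+1}\ge\phi(\gamma)$ for every $\gamma\in(0,1)$.
\end{itemize}

\begin{theorem}[Exact Minimax Risk]\label{t:exact}
Under Condition F, uniformly in $R\ge0$,
\[
\frac{\cM(s,R)}{\psi(s,R)}\to1\qquad\text{and}\qquad\frac{\cR(s,R)}{\psi(s,R)}\to1 .
\]
\end{theorem}

\begin{remark}
The theorem covers every relative size of the two terms of $\psi$. The classical lower bounds, applied to $\Theta(0,R)$ and $\Theta(s,0)$ separately, give only the larger term. To obtain the sum, we show that a nearly least favorable dense signal does not make the sparse signal appreciably easier to predict.
\end{remark}

\section{Examples and Risk Comparisons}

\subsection{Designs that satisfy the conditions}
An orthonormal design satisfies Condition F whenever $s/p\to0$. The next lemma gives further examples, including designs with $p$ much larger than $n$.

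\begin{lemma}\label{l:ex}
\textup{(a)} If $X'X/n\succeq\tau^2I_p$, then $\bar\kappa_s\ge\tau$ for all $s$.

\textup{(b)} Let $X=X_0+\tau G$, where $X_0$ is any non-random matrix with columns of norm at most $\sqrt n/2$, $\tau\in(0,1/4]$ is fixed, and $G$ has independent $N(0,1)$ entries. If $m_s=o(n)$, then $\max_j\|A_j\|\le1$ and $\bar\kappa_s\ge\tau^2/100$ with probability tending to one.

\textup{(c)} In \textup{(b)}, suppose also that $m_s=o(p)$, that $X_0$ has fixed rank $r\ge0$, and that $\varsigma_r(X_0)\gtrsim\sqrt{np}$ if $r\ge1$. Then the conclusions of Theorem \ref{t:exact} hold in probability, with risks computed conditionally on $X$.
\end{lemma}

Part (b) places no restriction on the correlations within $X_0$. By conditioning, it covers independent $N(0,\Sigma)$ rows for every $\Sigma\succeq\tau^2I$ with diagonal entries at most $1/16$. Part (c) covers the independent Gaussian design and designs with finitely many pervasive factors and bounded loadings. The numerical bounds on $X_0$, $\tau$ and $\Sigma$ only fix the scale of $X$.

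\subsection{Lava does not attain the minimax rate}\label{s:lava}
Fix $a\in(0,1)$ and let $p=n$. Put $\Gamma=n^{a/3}$, $v=n^{-1/2}(1,\dots,1)'$ and
\begin{equation}\label{equi}
A=\Big(\frac{I+\Gamma vv'}{1+\Gamma/n}\Big)^{1/2},\qquad R^2=2\sigma_u^2n^{-a}.
\end{equation}
The matrix $X'X/n$ has unit diagonal and equal off-diagonal entries, and its eigenvalues are at least $1/2$.

\begin{theorem}[A Lower Bound for Lava at All Penalty Levels]\label{t:lava}
For the design \eqref{equi} and large $n$, we have $\cR(s,R)\le C\sigma_u^2n^{-a}$ for every $s$ with $m_s\le n^{1-a}$. However, there is a vector $\theta_0$ with $\|\theta_0\|\le R$ such that, with probability tending to one,
\[
\inf_{\lambda_1,\lambda_2\in[0,\infty]}\ \frac1n\|X\widehat\theta_{\lava}-X\theta_0\|^2\ge\frac{\sigma_u^2\,n^{-2a/3}}{200}.
\]
\end{theorem}

The infimum is inside the probability, so the bound applies to every rule for selecting the penalty levels, including cross-validation and unbiased risk estimation. It also covers lasso and ridge.

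\begin{remark}[The exponent $2/3$ is exact]
Take any design and $R>0$, and use ridge with $\lambda_2=x\lambda_R$, where $x=(\sigma_u^2/\cL(R))^{1/3}\ge1$. On $\Theta(0,R)$ its squared bias is at most $\lambda_2R^2\le x\cL(R)$. By \eqref{foc}, at most $2\cL(R)/\sigma^2$ eigenvalues exceed $4\lambda_R$, so its variance is at most $2\cL(R)+16\sigma_u^2/x^2$. The total is at most $19\sigma_u^{2/3}\cL(R)^{2/3}$. Theorem \ref{t:lava} therefore exhibits the largest possible loss on these classes.
\end{remark}

\section{Discussion}

Replacing the two ridge matrices in lava by one trimming matrix leaves the computation unchanged in form and makes the prediction bound minimax optimal. On the designs of Condition F, the price of not knowing the sparse part is asymptotically $2\sigma_u^2s\log(p/s)/n$, up to an error negligible relative to the total risk.

Our comparisons concern deviation bounds and maximal risks. We do not claim that trimmed lava has smaller risk than lava at every $\theta_0$. As in the theorem of CHL, the noise is Gaussian with known variance and the error is measured in sample. It would be useful to remove these restrictions, and to find the exact constant when the number of factors grows with $n$.

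\appendix

\section{Proofs for Section 2}

\subsection{Proof of Lemma \ref{l:ent}}
By scaling and rotation, take $\sigma=1$ and $\T=\mathrm{diag}(t_1,\dots,t_n)$. Let $\mathsf p$ be the density of $y$, and let $F_i=\Ep[(\partial_i\log\mathsf p(y))^2]$. The identity of \citet{Brown} states that
\[
\Ep\|f-\Ep[f\mid y]\|^2=\sum_{i\le n}(1-F_i).
\]
The number $F_i$ is the average Fisher information of the conditional law of $y_i$ given the other coordinates $y_{-i}$. By the inequality of \citet{Stam}, a density on the line with differential entropy $\mathsf h$ has Fisher information at least $2\pi e\exp(-2\mathsf h)$. Jensen's inequality then gives $F_i\ge2\pi e\exp\{-2\mathsf h(y_i\mid y_{-i})\}$.

Let $H_i\ge0$ be the conditional mutual information of $g$ and $y_i$ given $y_{<i}=(y_1,\dots,y_{i-1})$. By the chain rule, $\sum_iH_i\le H(g)$. Put $V_i=\Ep(y_i-g_i)^2=1+\Ep(f_i-g_i)^2$. Conditioning reduces entropy, and the Gaussian law maximizes entropy for a given second moment. Hence
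\[
\mathsf h(y_i\mid y_{-i})\le\mathsf h(y_i\mid y_{<i})=\mathsf h(y_i\mid y_{<i},g)+H_i\le\tfrac12\log(2\pi eV_i)+H_i .
\]
It follows that
\[
F_i\ge e^{-2H_i}/V_i\ge2t_ie^{-H_i}-t_i^2V_i\ge2t_i-2H_i-t_i^2V_i .
\]
Thus $1-F_i\le(1-t_i)^2+t_i^2\Ep(f_i-g_i)^2+2H_i$. Summing over $i$ proves the lemma. \qed

\subsection{Proof of Theorem \ref{t:all}}
Write $\cM=\cM(s,R)$, so that $0<\cM\le n\sigma^2$. By the minimax theorem of decision theory \citep[Chapter 2]{LeCam}, $\cM$ is the supremum of the Bayes risks of finitely supported priors on $\Theta(s,R)$. Fix such a prior, let $\theta$ be drawn from it, and put $f=A\theta$. For each atom fix a decomposition $\beta+\delta$ as in the definition of $\Theta(s,R)$, and a set $J$ of size $s$ that contains the support of $\delta$.

Use the split \eqref{split}. The vector $\sqrt\eta\,y^{(1)}$ has mean $\sqrt\eta f$ and noise variance $\sigma^2$, and $\sqrt\eta\,\Theta(s,R)\subset\Theta(s,R)$. So there is an estimator $\widetilde f$, based on $y^{(1)}$, with $\Ep\|\widetilde f-f\|^2\le2\cM/\eta$.

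Let $\T=\T_{\lambda_R}$, which is invertible. Let $E_J$ be the orthogonal projection on the span of $\{\T A_j:j\in J\}$, and fix an orthonormal basis of this span. Put $b=\sqrt{\eta\cM/s}$. Round the coordinates of $E_J\T(f-\widetilde f)$ in this basis towards zero to multiples of $b$. Call the resulting vector $x$, and write its coordinates as $b\mathbf k$ with $\mathbf k\in\mathbb Z^s$, padding with zeros if necessary. Define $g$ by $\T g=E_J\T\widetilde f+x$. By orthogonality,
\[
\|\T(f-g)\|^2=\|(I-E_J)\T A\beta\|^2+\|E_J\T(f-\widetilde f)-x\|^2\le\lambda_RR^2+\eta\cM .
\]
Also $\Ep\|\mathbf k\|^2\le2\cM/(\eta b^2)=2s/\eta^2$. Adding to $\mathbf k$ an independent uniform vector on $[-1/2,1/2]^s$ and using the Gaussian bound on entropy, we get
\[
H(\mathbf k)\le\frac s2\log\Big\{2\pi e\Big(\frac2{\eta^2}+\frac1{12}\Big)\Big\}\le s\log(6/\eta).
\]
Given $y^{(1)}$, the vector $g$ is a function of $(J,\mathbf k)$. Since $\log\binom ps\le m_s$, it follows that $H(g\mid y^{(1)})\le m_s+s\log(6/\eta)$.

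Given $y^{(1)}$, the pair $(f,g)$ takes finitely many values and is independent of $y^{(2)}-f$. Apply Lemma \ref{l:ent} to $y^{(2)}$ conditionally on $y^{(1)}$, and average. The Bayes risk given $(y^{(1)},y^{(2)})$ equals the Bayes risk given $y$, and it is at most
\[
\lambda_RR^2+\eta\cM+\frac{\sigma^2}{1-\eta}\Big\{\tr[(I-\T)^2]+2m_s+2s\log(6/\eta)\Big\}.
\]
Take the supremum over priors and solve for $\cM$. For the last claim take $\eta=1/\log(ep/s)$. \qed

\section{Proofs for Section 3}

\subsection{Proof of Lemma \ref{l:key}}
Assume that $\rho_\delta(u)<\infty$, and put $\Delta=\widehat\delta-\delta$. By \eqref{oracle}, the residual of the lasso program is $\T y-W\widehat\delta=u-\D(\widehat\delta)$. The optimality condition is therefore $2W'(u-\D(\widehat\delta))=\lambda_1\widehat z$, where $\widehat z$ is a subgradient of $\|\cdot\|_1$ at $\widehat\delta$. By convexity, $\widehat z'\Delta\ge\|\widehat\delta\|_1-\|\delta\|_1\ge\ell_\delta(\Delta)$. Since $\D(\widehat\delta)-\D(\delta)=W\Delta$,
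\begin{align*}
\|\D(\widehat\delta)\|^2-\|\D(\delta)\|^2&=2\D(\widehat\delta)'W\Delta-\|W\Delta\|^2\\
&\le2u'W\Delta-\lambda_1\ell_\delta(\Delta)-\|W\Delta\|^2\\
&\le2\rho_\delta(u)\|W\Delta\|-\|W\Delta\|^2\le\rho_\delta^2(u).
\end{align*}
The second inequality uses the positive homogeneity of $\ell_\delta$. Finally, $\D(\widehat\delta)=A(\widehat\theta_{\trim}-\theta_0)$. \qed

\subsection{Proof of Theorem \ref{t:dev}}
For $z\sim N(0,1)$ and $x\ge0$, a shift of the variable of integration gives
\begin{equation}\label{tail}
\Ep(|z|-x)_+^2\le e^{-x^2/2}.
\end{equation}

\textbf{Step 1.} Let $\delta_0$ attain the minimum in $B$, and let $J$ be its support. Put $u^\perp=(I-\Pi_r)u$, $\xi=W'u^\perp$ and $t=w\sigma\sqrt{2\log(ep/s)}\le\lambda_1/(2c)$. Define
\[
\zeta^2=\sum_{j\in J}\xi_j^2+\sum_{j\notin J}(|\xi_j|-t)_+^2 .
\]
Each $\xi_j$ is centered Gaussian with variance at most $w^2\sigma^2$. By \eqref{tail}, $\Ep\zeta^2\le2sw^2\sigma^2$. So $\zeta\le2w\sigma\sqrt s$ with probability at least $1/2$. On this event, since $\xi'\Delta\le\zeta\|\Delta\|+t\|\Delta_{J^c}\|_1$,
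\[
\xi'\Delta-\frac{\lambda_1}2\ell_{\delta_0}(\Delta)\le\Big(\frac{\lambda_1}2+2w\sigma\Big)\sqrt s\,\|\Delta\|-\frac{\lambda_1(c-1)}{2c}\|\Delta_{J^c}\|_1\quad\text{for all }\Delta .
\]
We have $2w\sigma\le\lambda_1$. If the right side is positive, then $\|\Delta_{J^c}\|_1\le\frac{3c}{c-1}\sqrt s\|\Delta\|$. Hence $\|\Delta\|_1\le\frac{4c}{c-1}\sqrt s\|\Delta\|$, and so $\|\Delta\|\le\|W\Delta\|/\kappa(s,c,\lambda_2)$. Therefore, with probability at least $1/2$,
\[
\rho_{\delta_0}(u^\perp)\le b:=(\lambda_1/2+2w\sigma)\sqrt s/\kappa(s,c,\lambda_2).
\]

\textbf{Step 2.} In particular $\rho_{\delta_0}$ is finite and $1$-Lipschitz. The Gaussian isoperimetric inequality gives $\Pr(\rho_{\delta_0}(u^\perp)>b+\sigma x)\le\Pr(z>x)$ for $x\ge0$. Since $0\le\rho_{\delta_0}(u)\le\rho_{\delta_0}(u^\perp)+\|\Pi_ru\|$, Minkowski's inequality yields
\[
\Ep\rho_{\delta_0}^2(u)\le(b+\sigma+\sigma\sqrt r)^2.
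\]
By \eqref{oracle}, $\Ep\|\D(\delta_0)\|^2=\|\T A\beta_0\|^2+\sigma^2\tr[(I-\T)^2]$. Thus $F(u)=\{\|\D(\delta_0)\|^2+\rho_{\delta_0}^2(u)\}^{1/2}$ satisfies $\Ep F^2\le B$. The function $F$ is $\sqrt2$-Lipschitz, so $\Pr(F>\sqrt B+2\sigma\sqrt x)\le e^{-x}$. Both claims follow from Lemma \ref{l:key}. \qed

\subsection{Proof of Theorem \ref{t:comp}}
The matrices $\T$ and $\K$ are functions of $AA'$. At an eigenvalue $\mu\ge0$ they take the values $t=1\wedge\sqrt{\lambda_2/\mu}$ and $k=\lambda_2/(\lambda_2+\mu)$, and $k\le t^2\le2k$. Hence $t$ and $k/t$ lie in $[k,1]$, and
\begin{equation}\label{TK}
\K\preceq\T^2\preceq2\K,\qquad\|(I-\T)u\|\le\|\PR u\|,\qquad\|(I-\K\T^{-1})u\|\le\|\PR u\|.
\end{equation}
By the choice of $\lambda_1$ and Gaussian concentration, with probability at least $1-\alpha-\epsilon$ we have $2\|A'\K u\|_\infty\le\lambda_1/c$ and $4\|\PR u\|^2\le B_3$. Work on this event, and take any decomposition with $\iota=\iota(\delta_0)>0$.

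Fix $\Delta$. For small $x>0$, $g(x\Delta)=x\{c^{-1}\|\Delta\|_1-\ell_{\delta_0}(\Delta)\}$. If this is positive, then $x\Delta$ satisfies the constraints in the definition of $\iota$ for small $x$. So in all cases
\[
c^{-1}\|\Delta\|_1-\ell_{\delta_0}(\Delta)\le\|\K^{1/2}A\Delta\|/\iota\le\|W\Delta\|/\iota .
\]
Since $u'W\Delta=u'\K A\Delta+u'(I-\K\T^{-1})W\Delta$, we obtain $\rho_{\delta_0}(u)\le\lambda_1/(2\iota)+\|\PR u\|$. By \eqref{TK}, $\|\D(\delta_0)\|^2\le2\|\PR u\|^2+4\|\K^{1/2}A\beta_0\|^2$. Lemma \ref{l:key} now bounds the prediction error by
\[
\frac{\lambda_1^2}{2\iota^2}+4\|\K^{1/2}A\beta_0\|^2+4\|\PR u\|^2\le\frac{B_1}{16}+\frac{B_2}8+B_3.
\]
This proves the theorem. \qed

\subsection{Proof of Theorem \ref{t:rate}}
Write $\cL=\cL(R)$ and $N=\psi(s,R)/\sigma^2\ge2\log(ep)$.

\textbf{Step 1.} We use the following bound of \citet{DT}. Let $x\sim N(f,\sigma_0^2I)$, let $f_l$ be finitely many fixed vectors, and let $\pi_l>0$ have sum at most one. The average of the $f_l$ with weights proportional to $\pi_l\exp\{-\|x-f_l\|^2/(4\sigma_0^2)\}$ has risk at most $\min_l\{\|f_l-f\|^2+4\sigma_0^2\log(1/\pi_l)\}$. Applying this conditionally on $y^{(2)}$ gives, for every $(k,d)$,
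\[
\Ep\|A(\widehat\theta_{\ad}-\theta_0)\|^2\le\Ep\|A(\widehat\theta_{k,d}-\theta_0)\|^2+\frac{4\sigma^2}\eta\log\{k_*(d+1)(d+2)\}.
\]
The last term is at most $C\sigma^2\sqrt N\log N$ when $d\le8(N+1)$.

From now on let $d=\lceil\cL/\sigma^2\rceil\le q\wedge(N+1)$ and $\lambda=\lambda^{(d)}$. By \eqref{foc}, $\lambda\le\lambda_R$ and $\df(\lambda)\le\df(\lambda_R)+1$. Since $x_1^2-x_2^2\le2(x_1-x_2)$ for $0\le x_2\le x_1\le1$,
\[
\lambda R^2+\sigma^2\tr[(I-\T_\lambda)^2]\le\cL+2\sigma^2 .
\]
Let $c\in(1,2]$, and let $w\in(0,1]$ satisfy $w\ge\max_j\|(I-\Pi_r)A_j\|$. This $w$ is allowed in Theorem \ref{t:dev}, because $\T_\lambda$ is a contraction that commutes with $\Pi_r$. Apply that theorem to $\widehat\theta_{k,d}$ with $k=\lceil2cw\sqrt{2\log(ep/s)}\rceil\le k_*$. We obtain
\begin{equation}\label{up1}
\cR(s,R)\le\frac1{1-\eta}\left\{\cL+\sigma^2\Big[\frac{cw\sqrt{2m_s}+3\sqrt s}{\kappa(s,c,\lambda)}+1+\sqrt r\Big]^2\right\}+C\sigma^2\sqrt N\log N .
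\end{equation}
The candidate $\widehat\theta_{1,q}$ is least squares, so also
\begin{equation}\label{up2}
\cR(s,R)\le\frac{\sigma^2q}{1-\eta}+C\sigma^2\sqrt N\log N\qquad\text{if }d\ge q/8 .
\end{equation}
Finally, $d=\df(\lambda)\ge i(1-\sqrt{\lambda/\mu_i})$, that is,
\begin{equation}\label{quant}
\sqrt{\lambda/\mu_i}\ge1-d/i,\qquad1\le i\le q .
\end{equation}

\textbf{Step 2.} If $d\ge q/8$, then \eqref{up2} gives $\cR(s,R)\le C\psi(s,R)$. Otherwise \eqref{quant} gives $\lambda\ge\mu_{\lceil q/4\rceil}/4$, and hence $\kappa(s,2,\lambda)\ge\bar\kappa_s/2$. The upper bound then follows from \eqref{up1} with $c=2$, $r=0$ and $w=1$.

\textbf{Step 3.} The minimax risk over an ellipsoid is at least $4/5$ of the linear minimax risk \citep{DLM}, so $\cM(0,R)\ge\frac45\cL$. If $\max_j\|A_j\|\le1$ and $s\le p/2$, then by \citet[Section 7]{BLT},
\[
\cM(s,0)\ge C^{-1}\sigma^2m_s\min\{\|A\Delta\|^2:\ \|\Delta\|=1,\ \|\Delta\|_0\le2s\}.
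\]
The minimum is at least $\bar\kappa_s^2$. Since $\cM(s,R)\ge\cM(0,R)\vee\cM(s,0)$, the lower bound follows. \qed

\subsection{Proof of Theorem \ref{t:exact}}
Take any sequence of radii $R$, and keep the notation of the previous proof. We may pass to subsequences freely, and by scaling we take $\sigma=1$. By (i), $q\to\infty$ and $s/p\to0$. Hence $\eta\to0$ and $N\to\infty$.

Split any $v\in\RR^p$ into blocks $v^{(1)},v^{(2)},\dots$ of $s$ coordinates, in decreasing order of magnitude. Then $\sum_l\|v^{(l)}\|\le\|v\|+\|v\|_1/\sqrt s$. By (ii), $|(v^{(k)})'(Z'Z-\tau^2I)v^{(l)}|\le\omega\|v^{(k)}\|\|v^{(l)}\|$. Summing over $k$ and $l$ gives
\begin{equation}\label{shell}
\big|\|Zv\|-\tau\|v\|\big|\le\sqrt\omega\,\big(\|v\|+\|v\|_1/\sqrt s\big).
\end{equation}

\textbf{Step 1: the upper bound.} Assume that $d/q\to\gamma\in[0,1]$. If $\gamma=1$, then \eqref{up2} gives $\cR(s,R)\le(1+o(1))N$. Let $\gamma<1$ and fix $c\in(1,2]$. We have $\|\T_\lambda A\Delta\|\ge(1\wedge\sqrt{\lambda/\mu_{r+1}})\|Z\Delta\|$. By \eqref{quant}, (iii) and \eqref{shell},
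\[
\liminf\kappa(s,c,\lambda)\ge\tau\sqrt{\phi(\gamma')}\,(1-\gamma/\gamma')\qquad\text{for every }\gamma'\in(\gamma,1).
\]
Use \eqref{up1} with $w=\max_j\|Z_j\|\to\tau$. If $\gamma>0$, the squared bracket is $O(m_s)=o(q)=o(N)$. If $\gamma=0$, then letting $\gamma'\downarrow0$ gives $\liminf\kappa(s,c,\lambda)\ge\tau$, so the squared bracket is at most $(2c^2+o(1))m_s$. Since $c$ is arbitrary, $\cR(s,R)\le(1+o(1))N$ in all cases.

It remains to show that $\cM(s,R)\ge(1-o(1))N$. Fix $\nu\in(0,1)$. We construct independent random vectors $\beta$ and $\delta$ and bound the Bayes risk for $f=A(\beta+\delta)$.

\textbf{Step 2: the prior.} With $t_i$ as in \eqref{foc}, put $a_i^*=(1-t_i)/t_i$. Then $a_i^*/\mu_i=t_i(1-t_i)/\lambda_R$, so $\sum_ia_i^*/\mu_i=R^2$. Also $\sum_ia_i^*/(1+a_i^*)=\cL$. Set $a_i=0$ if $i\le r$ or $a_i^*/\mu_i>R^2/\sqrt N$; there are at most $r+\sqrt N$ such indices. For all other $i$ set $a_i=(1-\nu)(a_i^*\wedge\nu^{-1})$. With independent $z_i\sim N(0,1)$, let
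\[
\beta=\sum_{i\le q}\sqrt{a_i}\,z_i\,A'v_i/\mu_i,\qquad\Q=\Big(I+\sum_{i\le q}a_iv_iv_i'\Big)^{-1}.
\]
Then $A\beta=\sum_i\sqrt{a_i}z_iv_i$. The variable $\|\beta\|^2=\sum_ia_iz_i^2/\mu_i$ has mean at most $(1-\nu)R^2$ and variance at most $2R^4/\sqrt N$. For the retained indices, $a_i/(1+a_i)\ge(1-\nu)^2a_i^*/(1+a_i^*)$. Therefore
\begin{equation}\label{dense}
\Pr(\|\beta\|>R)\to0,\qquad(1-\nu)^2\cL-r-\sqrt N\le\tr(I-\Q)\le\cL .
\end{equation}

Let $M=\lfloor p/s\rfloor$ and $h=\tau^{-1}\sqrt{2(1-\nu)\log M}$. Take $s$ disjoint blocks of $M$ coordinates. Independently in each block, give $\delta$ one non-zero entry $\pm h$, with uniform position and sign. Set all other entries to zero.

Let $\bar\delta=\Ep[\delta\mid y]$. We have $\Ep[f\mid y,\delta]=(I-\Q)y+\Q A\delta$, with mean squared error $\tr(I-\Q)$. By orthogonality, and because $\Q$ commutes with $\Pi_r$,
\begin{equation}\label{bayes}
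\begin{aligned}
\Ep\|f-\Ep[f\mid y]\|^2&=\tr(I-\Q)+\Ep\|\Q A(\delta-\bar\delta)\|^2\\
&\ge\tr(I-\Q)+\big\{\Ep\|\Q Z\delta\|^2-\Ep\|\Q Z\bar\delta\|^2\big\}.
\end{aligned}
\end{equation}
The term in braces equals $\Ep\|\Q Z(\delta-\bar\delta)\|^2\ge0$. We claim that
\begin{equation}\label{claim}
\Ep\|f-\Ep[f\mid y]\|^2\ge(1-\nu)^2N-o(N).
\end{equation}
If $\cL/m_s\to\infty$, this follows from \eqref{dense}. In Steps 3 and 4 we may therefore assume that $\cL=O(m_s)=o(q)$.

\textbf{Step 3: the sparse signal survives the filter.} Since $\sum_i\mu_i\le p$, (iii) gives $\mu_{r+1}\lesssim\mu_{\lceil q/2\rceil}\le2p/q$. Hence
\[
\sum_{j\le p}\big(\|Z_j\|^2-\|\Q Z_j\|^2\big)=\tr[(I-\Q^2)ZZ']\le2\mu_{r+1}\cL=o(p).
\]
Each summand is non-negative, and $sM\ge p/2$. As the signs are independent,
\[
\Ep\|\Q Z\delta\|^2=\frac{h^2}M\sum_{j\text{ in the blocks}}\|\Q Z_j\|^2\ge(1-o(1))\tau^2sh^2=(1-o(1))\,2(1-\nu)m_s .
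\]

\textbf{Step 4: the sparse signal cannot be located.} Fix a block $I_0$ and reveal $\delta$ outside it. The problem becomes that of identifying one of $2M$ equally likely laws $\Pr_l=N(b_l,I)$, where $b_l$ ranges over the vectors $\pm h\Q^{1/2}A_j$, $j\in I_0$. Let $\pi_l$ be the posterior probabilities. By Jensen's inequality,
\[
\Ep\|\bar\delta_{I_0}\|^2\le h^2\,\Ep\sum_l\pi_l^2\le h^2\,\Ep\max_l\pi_l .
\]
The last expectation is the success probability of the best decision rule. Let $\mathcal D_l$ be the decision regions of that rule, and let $\Pr_*=N(0,I+h^2\Pi_r)$. For every $x$,
\begin{equation}\label{converse}
\frac1{2M}\sum_l\Pr_l(\mathcal D_l)\le\frac{e^x}{2M}+\max_l\Pr_l\Big(\log\frac{d\Pr_l}{d\Pr_*}>x\Big).
\end{equation}
Write $b_l^\perp=(I-\Pi_r)b_l$. Then $\|b_l\|\le h$ and $\|b_l^\perp\|^2\le h^2(\tau^2+\omega)$. At the point $b_l+z$, with $z\sim N(0,I)$, the log-likelihood ratio is at most
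\[
\tfrac12\|b_l^\perp\|^2+z'b_l^\perp+\tfrac r2\log(1+h^2)+1+\|\Pi_rz\|^2\le(1-\nu+o_P(1))\log M,
\]
uniformly in $l$ and in the block. With $x=(1-\nu/2)\log M$, the right side of \eqref{converse} therefore tends to zero. Thus $\Ep\|\bar\delta\|^2=o(sh^2)$. Since $\|\bar\delta\|\le h\sqrt s$ and $\|\bar\delta\|_1\le hs$, \eqref{shell} gives
\[
\Ep\|\Q Z\bar\delta\|^2\le2\tau^2\Ep\|\bar\delta\|^2+8\omega sh^2=o(m_s).
\]
Together with \eqref{dense}, \eqref{bayes} and Step 3, this proves \eqref{claim}.

\textbf{Step 5: restriction to $\Theta(s,R)$.} We have $\sum_ia_i\le(1+\nu^{-1})\cL$. The fourth moments of Gaussian and Rademacher sums satisfy $\Ep\|A\beta\|^4\le3(\sum_ia_i)^2$ and $\Ep\|A\delta\|^4\le3(sh^2)^2$. So $\Ep\|f\|^4\le C_0N^2$, where $C_0$ depends only on $\nu$ and $\tau$.

Take any estimator of $f$, and project it on the ball of radius $b\sqrt N$, with $b>0$ fixed. On the event $\mathcal E=\{\|\beta\|\le R,\ \|f\|\le b\sqrt N\}$, the parameter lies in $\Theta(s,R)$ and the projection does not increase the loss. Hence
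\[
\Ep\|f-\Ep[f\mid y]\|^2\le\cM(s,R)+2\Ep\big[(b^2N+\|f\|^2)1_{\mathcal E^c}\big]\le\cM(s,R)+\frac{4C_0N}{b^2}+o(N),
\]
where we used \eqref{dense} and the Cauchy--Schwarz inequality. Combine this with \eqref{claim}, and let $b\to\infty$ and then $\nu\downarrow0$. This gives $\liminf\cM(s,R)/N\ge1$. \qed

\section{Proofs for Section 4}

\subsection{Proof of Lemma \ref{l:ex}}
Write $\bar\mu=\mu_{\lceil q/4\rceil}$ and $n_*=n\vee p$.

(a) Here $q=p$, and $A'\T_{\bar\mu}^2A$ has eigenvalues $\mu_i\wedge\bar\mu\ge\tau^2$.

(b) All inequalities below hold with probability tending to one. Since $\log p=o(n)$, we have $\max_j\|G_j\|\le2\sqrt n$, and so $\max_j\|A_j\|\le1$.

\textbf{Step 1.} We bound $\bar\mu$ from below. Almost surely $q=n\wedge p$. View $X$ or $X'$ as $q$ independent vectors in $\RR^{n_*}$, and let $X_1$ consist of $k=\lceil q/2\rceil$ of them. Given the other $k-1$ vectors, the squared distance $d_i^2$ from the $i$th vector to their span is $\tau^2$ times a non-central chi-square variable with at least $n_*/2$ degrees of freedom. By a union bound, $\min_id_i^2\ge\tau^2n_*/4$. The diagonal entries of the inverse Gram matrix are the $d_i^{-2}$ (the negative second moment identity of \citet{TV}), so
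\[
\sum_{i\le k}\varsigma_i^{-2}(X_1)=\sum_{i\le k}d_i^{-2}\le\frac{4k}{\tau^2n_*}.
\]
At least $k/2$ terms on the left have index $i\ge\lceil k/2\rceil=\lceil q/4\rceil$. Since $\varsigma_i(X)\ge\varsigma_i(X_1)$, it follows that $\bar\mu\ge\tau^2n_*/(8n)$.

\textbf{Step 2.} Let $\mathcal C=\{\Delta:\|\Delta\|=1,\ \|\Delta\|_1\le8\sqrt s\}$ and
\[
\mathcal V=\Big\{\Delta+b:\ \Delta\in\mathcal C,\ \|b\|\le\frac\tau{32}\sqrt{n/n_*}\Big\}.
\]
We show that $\min_{v\in\mathcal V}\|Av\|\ge\tau/8$. The squared Frobenius norm of $X_0$ is at most $np/4$. So there is a non-random $\lceil n/2\rceil\times n$ matrix $O$ with orthonormal rows such that $\|OX_0\|^2\le p/2$. Let $g$ and $h$ be independent standard Gaussian vectors of dimensions $\lceil n/2\rceil$ and $p$. Gordon's comparison inequality, in the form of \citet[Theorem 3]{TOH}, gives for every $x$
\[
\Pr\Big(\min_{v\in\mathcal V}\|OXv\|<x\Big)\le2\Pr\Big(\min_{v\in\mathcal V}\max_{\|z\|=1}\{z'OX_0v+\tau\|v\|g'z+\tau h'v\}\le x\Big).
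\]
Taking $z=g/\|g\|$ bounds the inner maximum from below by $\tau\|g\|/2+\xi'v$, where $\xi=\tau h+(OX_0)'g/\|g\|$. We have $\|g\|\ge\sqrt n/2$ and $\|\xi\|\le2\sqrt{n_*}$, so $|\xi'b|\le\tau\sqrt n/16$.

Each of $h$ and $2(OX_0)'g/\sqrt n$ is a centered Gaussian vector $\zeta$ whose coordinates have variance at most one. For such a vector and $t=\sqrt{2\log(ep/s)}$, \eqref{tail} gives
\[
\Ep\sup_{\Delta\in\mathcal C}|\zeta'\Delta|\le8t\sqrt s+\Big(\Ep\sum_j(|\zeta_j|-t)_+^2\Big)^{1/2}\le13\sqrt{m_s}=o(\sqrt n).
\]
So the min-max is at least $3\tau\sqrt n/16-o_P(\sqrt n)$, which proves the claim.

\textbf{Step 3.} Let $\Delta\in\mathcal C$, and let $\K$ correspond to $\lambda_2=\bar\mu$. By \eqref{TK} and the formula for the value of a ridge program,
\[
\|\T_{\bar\mu}A\Delta\|^2\ge\|\K^{1/2}A\Delta\|^2=\min_b\big\{\|A(\Delta+b)\|^2+\bar\mu\|b\|^2\big\}\ge\frac{\tau^2}{64}\wedge\frac{\tau^4}{8192}.
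\]
Here we used Step 2 when $\|b\|\le(\tau/32)\sqrt{n/n_*}$, and Step 1 otherwise. Hence $\bar\kappa_s\ge\tau^2/100$.

(c) It suffices to show that every subsequence has a further subsequence along which Condition F holds almost surely. Part (i) is assumed. We use the fact that the singular values of a $k\times l$ standard Gaussian matrix, $l\le k$, lie within $\sqrt l+x$ of $\sqrt k$ with probability at least $1-2e^{-x^2/2}$ \citep{DS}.

Let $\Pi^0$ be the projection on the range of $X_0$, and let $Z^0=(I-\Pi^0)A=\tau(I-\Pi^0)G/\sqrt n$. A union bound over at most $e^{2m_s}$ supports shows that $Z^0$ satisfies (ii) in probability. If $r=0$, then $Z=Z^0$. If $r\ge1$, then $\|(I-\Pi_r)X\|=\varsigma_{r+1}(X)\le\tau\|G\|$, so $\|(I-\Pi_r)X_0\|\le2\tau\|G\|$. The two projections have equal rank, and therefore
\[
\|\Pi_r-\Pi^0\|=\|(I-\Pi_r)\Pi^0\|\le2\tau\|G\|/\varsigma_r(X_0)=O_P(q^{-1/2}).
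\]
For $2s$-sparse unit vectors $v$ we get $\|(Z-Z^0)v\|\le\|\Pi_r-\Pi^0\|\,\|v\|_1=O_P(\sqrt{s/q})$, uniformly. So $Z$ satisfies (ii) in probability.

By Weyl's inequalities, $\mu_{\lceil\gamma q\rceil}/\mu_{r+1}\ge\varsigma^2_{\lceil\gamma q\rceil+r}(G)/\|G\|^2$. Pass to a subsequence along which $q/n_*$ converges. If the limit is zero, this ratio tends to one in probability. Otherwise it tends to the upper $\gamma$-quantile of a Marchenko--Pastur law divided by the upper edge of that law. This limit is positive and tends to one as $\gamma\downarrow0$. A further subsequence makes all convergences almost sure, for rational $\gamma$ and hence by monotonicity for all $\gamma$. This gives (iii). \qed

\subsection{Proof of Theorem \ref{t:lava}}
Taking $\lambda=\mu_2\le1$ gives $\cL(R)\le R^2+\sigma^2$, so $\psi(s,R)\le5\sigma_u^2n^{-a}$. By Lemma \ref{l:ex}(a), $\bar\kappa_s^2\ge1/2$. The first claim follows from Theorem \ref{t:rate}.

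For the second claim take $\theta_0=\sigma\sqrt{1+\Gamma/n}\;bv$ with $b=n^{(1-a)/2}$, so that $\|\theta_0\|\le R$. Rescaling $y$ and $\theta$ maps the family of lava estimators to itself. We may therefore assume that
\[
A=(I+\Gamma vv')^{1/2},\qquad\theta_0=bv,\qquad u\sim N(0,I_n).
\]
It suffices to show that the loss exceeds $\Gamma b^2/196=n^{1-2a/3}/196$. Note that
\begin{equation}\label{scales}
\Gamma^{3/2}b=\sqrt n,\qquad n^{1/3}\le\Gamma b\le\sqrt n .
\end{equation}

\textbf{Step 1.} Let $S_w(z)=(|z|-w)_+\sign(z)$. We claim that, with probability tending to one,
\begin{equation}\label{bal}
\Big|\sum_jS_w(u_j+x)\Big|\le3\Gamma b\Big(\sum_jS_w^2(u_j+x)\Big)^{1/2}\quad\text{for all }w\in[0,\infty],\ |x|\le\frac{\Gamma b}{\sqrt n}.
\end{equation}
Let $L=\log n$. With probability tending to one, $\max_j|u_j|\le L-1$ and, by the Dvoretzky--Kiefer--Wolfowitz inequality, the empirical distribution function of the $u_j$ is uniformly within $L/\sqrt n$ of the normal one. Work on this event. If $w>L$, both sides of \eqref{bal} vanish, so let $w\le L$. Denote the two sums in \eqref{bal} by $\Sigma_1$ and $\Sigma_2$.

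Let $\bar S$ be $S_w$ clipped to $[-L,L]$. It agrees with $S_w$ at all the points $u_j+x$. The total variations of $\bar S$ and $\bar S^2$ are $2L$ and $2L^2$. Hence, for $z\sim N(0,1)$,
\[
|\Sigma_1-n\Ep\bar S(z+x)|\le2L^2\sqrt n,\qquad|\Sigma_2-n\Ep\bar S^2(z+x)|\le2L^3\sqrt n .
\]
As $\bar S$ is odd, $\Ep[\bar S(z+x)e^{-xz-x^2/2}]=0$. The variable $e^{-xz-x^2/2}$ has mean one and variance $e^{x^2}-1\le2x^2$. By the Cauchy--Schwarz inequality, $|\Ep\bar S(z+x)|^2\le2x^2\Ep\bar S^2(z+x)$. Therefore
\[
|\Sigma_1|\le\sqrt2\,\Gamma b\,(\Sigma_2+2L^3\sqrt n)^{1/2}+2L^2\sqrt n .
\]
If $\Sigma_2\ge2L^3\sqrt n$, this is at most $(2\Gamma b+\sqrt{2L}\,n^{1/4})\sqrt{\Sigma_2}$, and \eqref{bal} follows from \eqref{scales} for large $n$.

If $\Sigma_2<2L^3\sqrt n$, then at most $2L^5\sqrt n$ of the $|u_j+x|$ exceed $w+1/L$. The normal hazard rate is at most $L+3$ on $(-\infty,L+2]$. So, for $L\ge3$,
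\[
\Pr(|z+x|>w)\le e^2\,\Pr(|z+x|>w+1/L).
\]
Using the bound on the empirical distribution function twice, we find that at most $CL^5\sqrt n$ of the $S_w(u_j+x)$ are non-zero. For large $n$ this is less than $(\Gamma b)^2$, and \eqref{bal} follows from the Cauchy--Schwarz inequality.

\textbf{Step 2.} Work on the event where \eqref{bal} holds and $|v'u|\le b$. Let $\widehat\theta$ be lava at any penalty levels. It minimizes $\|y-A\theta\|^2$ plus a convex penalty that acts on each coordinate in the same way. By the optimality conditions, $\widehat\theta$ is obtained by applying the scalar lava shrinkage function to each coordinate of $\widehat\theta+A'(y-A\widehat\theta)$. By Lemma 2.1 of CHL, that function is $(1-k)S_0+kS_w$ for some $k\in[0,1]$ and $w\in[0,\infty]$. A direct calculation gives
\[
\widehat\theta+A'(y-A\widehat\theta)=u+\sqrt n\,xv,\qquad\sqrt n\,x=b+\Gamma(b-v'\widehat\theta)+(\sqrt{1+\Gamma}-1)v'u .
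\]
Thus $\widehat\theta_j=(1-k)S_0(u_j+x)+kS_w(u_j+x)$.

Suppose that the loss, which equals $\|\widehat\theta-bv\|^2+\Gamma(v'\widehat\theta-b)^2$, is at most $\Gamma b^2/196$. Since $\Gamma\to\infty$, for large $n$ we then have
\[
|v'\widehat\theta-b|\le\frac b{14},\qquad\|\widehat\theta\|\le\frac{2\sqrt\Gamma\,b}{14},\qquad\sqrt n\,|x|\le\Gamma b .
\]
The two terms of $\widehat\theta_j$ never have opposite signs, so each of the two corresponding vectors has norm at most $\|\widehat\theta\|$. Applying \eqref{bal} to each, and then using \eqref{scales}, we get
\[
\frac{13}{14}\sqrt n\,b\le\sum_j\widehat\theta_j\le6\Gamma b\,\|\widehat\theta\|\le\frac{12}{14}\Gamma^{3/2}b^2=\frac{12}{14}\sqrt n\,b .
\]
This is a contradiction. Neither the event nor the threshold on $n$ depends on the penalty levels, so the theorem follows. \qed

\end{document}
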